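# Sample Complexity of Weak-Signal Latent-Variable Models under Attenuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether it can pay to make a weak signal weaker. Balanov, Bendory and Edidin showed that a latent-variable model observed at signal strength $\beta\to0$ needs order $\beta^{-2r}$ samples or more, where $r$ is the first order at which the likelihood-ratio expansion identifies the parameter. Cancellation between orders can make this rate unattainable. We allow each sample to be taken at any strength in $[0,\beta]$, and show that $\beta^{-2r}$ is then the exact rate, whether or not orders cancel. For $m$ parameters, $m+1$ generic strengths attain it for generic signals and $2m+1$ attain it for all signals. Both numbers are sharp. We also characterize the observation families in which attenuation can lower the exponent. For mixtures of $K$ noisy drift–diffusion displacements in $\mathbb R^d$, we determine the trade-off between the number of strengths and the exponent, which falls from order $K^{1/d}$ to order $K^{1/(d+1)}$. With sixteen components on the line, the sample complexities with one, two, three and four strengths are $\beta^{-48}$, $\beta^{-26}$, $\beta^{-20}$ and $\beta^{-18}$.

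## 1. Introduction

In high-noise mixture models, multi-reference alignment and cryo-electron microscopy, each observation carries only a faint trace of the parameter. For additive Gaussian noise the cost is well understood. If the signal has strength $\beta$ and $r$ moments are needed to identify it, the sample complexity has order $\beta^{-2r}$ [2, 3].

Balanov, Bendory and Edidin [1] extended this law to general observation models, replacing moments by the Taylor coefficients of the likelihood ratio in $\beta$. They also found an obstruction. Coefficients of different orders can cancel at the given value of $\beta$, and then no estimator attains the predicted rate. Their upper bounds exclude this through a nondegeneracy condition on a cross-order Gram matrix.

All samples in [1] have the same strength. An experimenter who cannot increase a signal can often decrease it, for example by inserting a filter or shortening a time lag. This suggests the following question.

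> Can it pay to make a weak signal weaker, and if so, how many different strengths are needed?

We show that attenuation can save an arbitrarily large power of $\beta$. The identifiability orders of [1] give only a lower bound at one strength, but they give the exact sample complexity once attenuation is allowed.

### 1.1 The model with attenuation

Let $P_{\theta,s}$ be the law of one observation with parameter $\theta\in\Theta$ and strength $s\ge0$, after the latent variable is integrated out. At $s=0$ it equals a fixed null law $P_0$. Following [1], write

$$
L_{\theta,s}=\frac{dP_{\theta,s}}{dP_0}=1+s\,\Phi_1(\theta)+s^2\Phi_2(\theta)+\cdots,
$$

and call the functions $\Phi_\ell(\theta)$ the *likelihood moments*. The orders $r_{\rm glob}$ and $r_{\rm loc}$ count how many of them are needed to identify $\theta$ globally and infinitesimally.

A *sampling rule* chooses a strength $s_i\in[0,\beta]$, possibly at random and depending on the past. It then receives $Y_i\sim P_{\theta,s_i}$, generated with a fresh latent variable. The goal is to estimate $\theta$ within $\varepsilon$ in the quotient distance $d_{\rm eq}$, with probability at least $1-\delta$, uniformly over a compact class $\mathcal C\subseteq\Theta$. We compare three minimal sample sizes:

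- $n_\infty^\star$ allows every sampling rule.
- $n_q^\star$ allows rules whose strengths lie in a deterministic set of $q$ values. The set may depend on $\beta,\varepsilon,\delta$.
- $n_t^\star$, for a fixed *design* $t\in(0,1]^q$, divides the samples equally among $t_1\beta,\dots,t_q\beta$.

Thus $n_\infty^\star\le n_q^\star\le n_t^\star$. The setting of [1] is the design $t=(1)$.

### 1.2 Main results

The rate obtained in [1] under the Gram condition is

$$
R=\max\{\beta^{-2r_{\rm glob}},\ \beta^{-2r_{\rm loc}}\varepsilon^{-2}\}\log(1/\delta).
$$

**Theorem 1.1 (Informal: the general law; see Theorems 2.3 and 3.3 and Proposition 3.4).** *In an algebraic weak-signal model with $m$ parameters, $n_\infty^\star\asymp R$, with no Gram condition. Almost every design with $q$ strengths attains $R$ away from a set of signals of dimension at most $2m-q$. This dimension bound is sharp for $m\le q\le2m$.*

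The number of strengths needed is therefore bounded in terms of the dimension alone, however many orders take part in the cancellation. Theorem 4.1 identifies the observation families in which a single strength can be suboptimal.

Our second main result measures the value of each additional strength in a classical family.

**Theorem 1.2 (Informal: drift–diffusion mixtures; see Theorem 5.3 and Corollary 5.4).** *Consider generic mixtures $\sum_{i=1}^K w_i\,\mathcal N(s\mu_i,(1+sv_i)I_d)$ with unknown $w_i,\mu_i,v_i$. Let $\rho$ be the least $k$ such that the polynomials $f(\mu,v)$ of degree at most $k$ with $\Delta_\mu^qf=0$ form a space of dimension at least $(d+2)K$. Then*

$$
n_q^\star\asymp\beta^{-2\rho}\varepsilon^{-2}\log(1/\delta),
$$

*except at explicit borderline values of $K$. For large borderline $K$, the lower bound holds with $\rho$ and the upper bound with $\rho+1$.*

On the line, $\rho=\lceil 3K/(2q)+q-3/2\rceil$ as long as $q(2q-1)\le3K$. A second strength nearly halves the exponent, and about $\sqrt{3K/2}$ strengths reduce $\rho$ from about $3K/2$ to about $\sqrt{6K}$. An exponent of order $\sqrt K$ remains attainable even if all strengths must agree to relative precision $\beta^\alpha$, for any fixed $\alpha$.

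### 1.3 Motivating examples

**Additive Gaussian noise.** If $Y=\beta X+\xi$ with $\xi$ standard normal, then $tY+\sqrt{1-t^2}\,\xi'$ is a sample at strength $t\beta$, where $\xi'$ is an independent copy of $\xi$. Weaker samples can be simulated, so attenuation is useless.

**A cancelling pair of orders.** In [1, Example 2.10], a binary coordinate $Y^{(1)}$ has mean $s\theta^2+s^2\theta$. There $r_{\rm glob}=2$, yet order $\beta^{-6}$ samples are needed at strength $\beta$. With two strengths,

$$
2\,\mathbb E_{\theta,\beta}Y^{(1)}-4\,\mathbb E_{\theta,\beta/2}Y^{(1)}=\beta^2\theta,
$$

so order $\beta^{-4}$ samples suffice.

**Particles observed over a short lag.** Suppose a particle of type $i$ follows a Brownian motion with drift $\mu_i$ and variance $v_i$ per unit time. Its displacement over a lag $s$, measured with standard normal error, has law $\mathcal N(s\mu_i,(1+sv_i)I_d)$. Recording one displacement per unlabelled particle gives the model of Theorem 1.2. Here $\beta$ is the longest available lag, and attenuation means using shorter ones.

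### 1.4 Related work

The likelihood moments, the two identifiability orders, the rate $R$ and the cancellation phenomenon are all due to [1].

Separating orders by varying an intensity is an established experimental idea. It underlies decoy states in quantum key distribution [4] and intensity cycling in nonlinear spectroscopy [5]. Similarly, multi-tensor models in diffusion MRI need several diffusion weightings to be identifiable [6]. Proposition 3.2(i) is the same elementary interpolation principle.

The thresholds $m+1$ and $2m+1$ are modelled on Sontag's theorem that $2m+1$ experiments identify $m$ parameters [7]; see also [8]. Those are statements about injectivity. We need separation at the correct power of $\beta$, uniformly as the model collapses to its null law.

The heat equation is a well-known source of degeneracy in location–scale Gaussian mixtures [9, 10]. The closest rates are those of Nguyen, Le, Rinaldo and Ho [11], who scale means by $\beta$ and covariance differences by $\beta^2$. In that scaling, weaker samples can be simulated as in the first example above. In ours, both are scaled by $\beta$, and the heat equation relates different orders.

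Gaussian moment varieties are studied in [12], and polyharmonic moments of measures in [13]. Our identifiability proof adapts the stationarity argument of Ådlandsvik and Nenashev, in the equivariant form given by Taveira Blomenhofer and Casarotti [14]. Their theorem assumes an irreducible representation, which our polynomial spaces are not. We also use identifiability criteria from [15–17].

### 1.5 Notation

We write $\|\cdot\|_p$ for the norm of $L^p(P_0)$. For a pair $\theta,\theta'$, put $\Psi_\ell=\Phi_\ell(\theta)-\Phi_\ell(\theta')$. Bounds written with $\lesssim$, $\gtrsim$ or $\asymp$ hold for all sufficiently small $\beta$ and $\varepsilon$ and all $\delta\le1/8$. Their constants may depend on the model, the class and the fixed design, but not on $\beta,\varepsilon,\delta$. A set of negative dimension is empty.

## 2. Information-theoretic limits under attenuation

### 2.1 Likelihood-ratio expansion and identifiability orders

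**Assumption 2.1 (Algebraic weak-signal model).** The set $\Theta$ is compact and semi-algebraic of dimension $m$, and $d_{\rm eq}$ is a continuous pseudometric on it. Each $\Phi_\ell$ is a polynomial map from $\Theta$ into a finite-dimensional subspace of $L^4(P_0)$. For small $s$ and $\theta\in\mathcal C$, the norms $\|L_{\theta,s}\|_2$ and $\|1/L_{\theta,s}\|_2$ are uniformly bounded. For each $k\ge0$, all small $s$ and all $\theta,\theta'\in\mathcal C$,

$$
\Big\|L_{\theta,s}-L_{\theta',s}-\sum_{\ell=1}^k s^\ell\Psi_\ell\Big\|_4\le C_k\,s^{k+1}d_{\rm eq}(\theta,\theta').
\tag{2.1}
$$

**Definition 2.2 (Regular class).** A compact class $\mathcal C$ is *regular, with orders* $r_{\rm loc}\le r_{\rm glob}$, if Assumption 2.1 holds and there are $c,\eta>0$ with the following properties.

1. A pair in $\mathcal C$ with $d_{\rm eq}\le\eta$ satisfies $\max_{\ell\le r_{\rm loc}}\|\Psi_\ell\|_2\ge c\,d_{\rm eq}$. Every other pair satisfies $\max_{\ell\le r_{\rm glob}}\|\Psi_\ell\|_2\ge c$.
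2. Some pair in $\mathcal C$ has $d_{\rm eq}>0$ and $\Psi_\ell=0$ for all $\ell<r_{\rm glob}$.
3. For every small $\varepsilon$, some pair in $\mathcal C$ has $2\varepsilon<d_{\rm eq}\le\varepsilon/c$ and $\Psi_\ell=0$ for all $\ell<r_{\rm loc}$.

The generic classes of [1, Theorem 4.9] are regular, by [1, Proposition 4.5 and Lemmas 4.8 and F.4]. None of those results uses the Gram condition. Our proofs use only the properties just listed.

### 2.2 The lower bound

Adaptive choice of the strengths cannot beat the rate $R$. The proof is in Appendix A.

**Theorem 2.3 (Lower bound for all sampling rules).** *On every regular class, $n_\infty^\star\gtrsim R$.*

## 3. Rate-optimal recovery from few strengths

Fix an order $k$. For $\theta,\theta'\in\Theta$ and $\beta>0$, consider the vector-valued polynomial

$$
f_{\theta,\theta',\beta}(u)=\sum_{\ell=1}^k u^\ell\beta^\ell\Psi_\ell .
$$

Write $|f|$ for the largest $L^2(P_0)$ norm of a coefficient of $f$. Cancellation at full strength means that $\|f(1)\|_2$ is much smaller than $|f|$. A good design prevents this from happening at all of its strengths simultaneously.

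**Definition 3.1 (Resolving design).** A design $t$ *resolves $\mathcal C$ at order $k$* if there is $c>0$ such that

$$
\max_j\|f_{\theta,\theta',\beta}(t_j)\|_2\ge c\,|f_{\theta,\theta',\beta}|
$$

for all $\theta,\theta'\in\mathcal C$ and all sufficiently small $\beta$.

**Proposition 3.2 (Existence of resolving designs).** *Fix $k$ and $q$.*

*(i) A design with at least $k$ distinct entries resolves $\Theta$ at order $k$.*

*(ii) For almost every $t\in(0,1]^q$ there is a compact semi-algebraic set $E_t\subseteq\Theta$, of dimension at most $2m-q$, such that $t$ resolves every compact subset of $\Theta\setminus E_t$ at order $k$.*

To obtain uniformity in $\beta$ in part (ii), we count dimensions in the set of all limits of $f/|f|$ as $\beta\to0$. This set accounts for pairs $\theta,\theta'$ that move with $\beta$, and it still has dimension at most $2m$.

**Theorem 3.3 (Rate-optimal designs).** *Fix $r$ and $q$, and consider regular classes $\mathcal C$ with $r_{\rm glob}\le r$.*

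*(i) If $t$ has at least $r_{\rm glob}$ distinct entries, then $n_t^\star\asymp n_\infty^\star\asymp R$.*

*(ii) For almost every $t\in(0,1]^q$ there is a compact semi-algebraic set $E_t\subseteq\Theta$, of dimension at most $2m-q$, such that the same conclusion holds whenever $\mathcal C\cap E_t=\varnothing$.*

The exceptional set is lower-dimensional for $q=m+1$ and empty for $q=2m+1$. Neither number can be reduced, even if the strengths are tuned to $\beta$.

**Proposition 3.4 (Sharpness).** *Let $1\le m\le q\le2m$. There is a model with $\dim\Theta=m$ such that every closed semi-algebraic $E\subseteq\Theta$ of dimension less than $2m-q$ is disjoint from some regular class with $r_{\rm glob}=q+1$ and $n_q^\star=\infty$.*

These three results are proved in Appendix B.

## 4. Observation families in which attenuation helps

Let $\{p_x\}$ be a family of densities indexed by $x$ near the origin of a Euclidean space. Call it *analytic* if $x\mapsto p_x/p_0$ is real analytic into $L^4(P_0)$ and $\|p_0/p_x\|_2$ is bounded. Let $Q_\ell(x)$ be the degree-$\ell$ term in the Taylor series of $p_x/p_0$, and let $\mathcal Q_\ell$ be the span of its values.

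A linear perturbation model over this family [1, Model 5.1] has density $\mathbb E_Z\,p_{s\,x(Z;\theta)}$, where the signal $x(Z;\theta)$ is bounded and polynomial in $\theta$. Its likelihood moments satisfy $\Phi_\ell(\theta)\in\mathcal Q_\ell$.

**Theorem 4.1 (Dichotomy for observation families).** *Let $\{p_x\}$ be analytic.*

*(i) If the sum $\sum_{\ell\ge1}\mathcal Q_\ell$ is direct, then $n_1^\star\asymp n_\infty^\star$ on every regular class of every linear perturbation model over the family.*

*(ii) Otherwise, there is an equal-weight finite mixture over the family, whose component signals are affine functions of a parameter in a ball $\Theta$, such that $n_1^\star\gtrsim\beta^{-2}n_\infty^\star$ on every closed ball $\mathcal C\subseteq\Theta$.*

Thus the cross-order independence that [1] uses as a sufficient condition is also necessary, if the rate $R$ is to hold at one strength for all models over a family.

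**Corollary 4.2 (One-parameter exponential families).** *Parametrize a nondegenerate natural exponential family on $\mathbb R$ by its mean, near an interior value. Case (i) of Theorem 4.1 holds if and only if the support is infinite or the family is an affine image of a binomial family.*

For example, attenuation can help in the family generated by the uniform law on $\{0,1,2\}$. It never lowers the exponent in the binomial family on the same points. The proofs are in Appendix C.

## 5. Application to drift–diffusion mixtures

Let $\theta=(w_i,z_i)_{i\le K}$, where $w$ is a probability vector and $z_i=(\mu_i,v_i)\in[-1,1]^d\times[0,1]$. Put

$$
P_{\theta,s}=\sum_{i=1}^K w_i\,\mathcal N\big(s\mu_i,(1+sv_i)I_d\big),
\qquad
\nu_\theta(f)=\sum_{i=1}^K w_if(z_i).
$$

The loss $d_{\rm eq}$ is Euclidean distance minimized over relabellings. We write $D=(d+2)K$, so that $m=D-1$. Assumption 2.1 holds on all of $\Theta$ by Lemma A.3. Each $\Phi_\ell(\theta)$ is a polynomial in $y$ of degree at most $2\ell$, because the log-likelihood ratio of a component is quadratic in $y$ and vanishes at $s=0$.

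We also allow a restriction on how much the strengths may differ. Fix $\alpha\ge0$ and require them to lie in

$$
I_\beta=[\beta-\beta^{1+\alpha},\ \beta].
$$

The unrestricted problem is $\alpha=0$. The number of strengths is $q\in\{1,2,\dots,\infty\}$.

### 5.1 Polyharmonic moments

Let $S$ run through a basis of the harmonic polynomials on $\mathbb R^d$ consisting of homogeneous polynomials and containing $1$. Write $l=\deg S$. The products $|\mu|^{2i}S(\mu)$ form a basis of $\mathbb R[\mu]$, and

$$
\Delta\big(|\mu|^{2i}S\big)=2i(2i+2l+d-2)\,|\mu|^{2i-2}S.
\tag{5.1}
$$

Hence the polynomials

$$
b_{S,j,i}(\mu,v)=S(\mu)\,|\mu|^{2i}\,v^{j-i},\qquad 0\le i\le j,
$$

form a basis of $\mathbb R[\mu,v]$. Call $b_{S,j,i}$ *admissible* if $i<q$. By (5.1), the admissible elements of degree at most $k$ span

$$
V_{q,k}=\{f\in\mathbb R[\mu,v]:\ \deg f\le k,\ \Delta_\mu^qf=0\}.
$$

For $q=\infty$ the last condition is omitted.

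**Lemma 5.1 (Observable combinations of moments).** *Let $\psi_{S,j}=e^{-\Delta/2}\big(|y|^{2j}S(y)\big)$. There are constants $c_{l,j,i}>0$ such that*

$$
\mathbb E_{\theta,s}\,\psi_{S,j}(Y)=s^{l+j}\sum_{i=0}^j c_{l,j,i}\,s^i\,\nu_\theta(b_{S,j,i}).
\tag{5.2}
$$

*The $\psi_{S,j}$ with $l+2j\le k$ form a basis of the polynomials in $y$ of degree at most $k$.*

*Proof.* For a polynomial $p$ and $Y\sim\mathcal N(s\mu,(1+sv)I_d)$, the mean of $(e^{-\Delta/2}p)(Y)$ is $(e^{sv\Delta/2}p)(s\mu)$. Expanding the exponential and using (5.1) gives (5.2). The last claim holds because $e^{-\Delta/2}$ is invertible on polynomials of degree at most $k$. ∎

Comparing coefficients of $s$ in (5.2) shows that $\Phi_1,\dots,\Phi_k$ encode exactly the moments of $\nu_\theta$ up to degree $k$. By contrast, $q$ strengths give only $q$ values of each polynomial (5.2). To leading order these determine its first $q$ coefficients, which are the admissible moments.

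Define the *cost* of $b_{S,j,i}$ to be

$$
l+j+(1+\alpha)i=\deg b_{S,j,i}+\alpha i.
$$

List the costs of the admissible elements, with multiplicity, as $0=\omega_1<\omega_2\le\omega_3\le\cdots$. Set

$$
\sigma=\begin{cases}1,& d=1,\ \alpha=0,\ K\ge15,\\[2pt] \binom{d+2}{2}+1,&\text{otherwise.}\end{cases}
$$

The next result, proved in Appendix D, says that the cheapest admissible moments identify the mixture once their number slightly exceeds the number of parameters.

**Proposition 5.2 (Identifiability from polyharmonic moments).** *Let $\mathcal B$ be the set of admissible elements of cost at most $\omega_{D+\sigma}$. There is a proper algebraic subset $E$ of the affine hull of $\Theta$ such that, on every compact $\mathcal C\subseteq\Theta\setminus E$,*

$$
\max_{b\in\mathcal B}|\nu_\theta(b)-\nu_{\theta'}(b)|\gtrsim d_{\rm eq}(\theta,\theta').
$$

### 5.2 The trade-off between strengths and samples

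**Theorem 5.3 (Sample complexity of drift–diffusion mixtures).** *Fix $d,K,q$ and $\alpha$.*

*(i) Let $\mathcal C$ have nonempty interior in $\Theta$. Every sampling rule whose strengths lie in a deterministic set of $q$ points of $I_\beta$, or anywhere in $I_\beta$ if $q=\infty$, needs*

$$
n\gtrsim\beta^{-2\omega_D}\varepsilon^{-2}\log(1/\delta).
$$

*The constant does not depend on the strengths.*

*(ii) Let $\mathcal C\subseteq\Theta\setminus E$ be compact, with $E$ as in Proposition 5.2. Fix distinct $t_1,\dots,t_q\in(0,1]$, taking a sufficiently large finite number of them if $q=\infty$. At the strengths $s_a=\beta-(1-t_a)\beta^{1+\alpha}$, a sample size*

$$
n\lesssim\beta^{-2\omega_{D+\sigma}}\varepsilon^{-2}\log(1/\delta)
$$

*is sufficient.*

The proof is in Appendix E. For $\alpha=0$, cost equals degree. The inadmissible elements are $|\mu|^{2q}$ times arbitrary basis elements, so the number of costs up to $k$ is

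$$
h_q(k)=\dim V_{q,k}=\binom{k+d+1}{d+1}-\binom{k-2q+d+1}{d+1}.
$$

The second term is omitted when $k<2q$. For $d=1$ and $k\ge2q-2$, this gives $h_q(k)=q(2k-2q+3)$.

**Corollary 5.4 (Exact exponents).** *Let $\alpha=0$ and $\rho=\min\{k:h_q(k)\ge D\}$. Let $\mathcal C$ satisfy the hypotheses of both parts of Theorem 5.3. If $h_q(\rho)\ge D+\sigma$, then*

$$
n_q^\star\asymp\beta^{-2\rho}\varepsilon^{-2}\log(1/\delta).
$$

*For $d=1$ and $K\ge15$, this condition fails only when $h_q(\rho)=3K$. For $d\ge2$, it fails for only $O(x^{1/d})$ values $K\le x$. The lower bound always holds, and for all large $K$ the upper bound holds with $\rho+1$ in place of $\rho$.*

*Proof.* We have $\omega_D=\rho$, and the condition says that $\omega_{D+\sigma}=\rho$. It fails only if some $h_q(k)$ lies in $[D,D+\sigma)$. Since $h_q(k)\gtrsim k^d$, this happens for $O(x^{1/d})$ values $K\le x$. Finally, $h_q(\rho+1)-h_q(\rho)\ge\sigma$ for large $K$, because these increments are positive and tend to infinity when $d\ge2$. ∎

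The table lists $n_q^\star$ at fixed accuracy and confidence in two cases. Every entry is a matching upper and lower bound.

| | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=\infty$ |
|---|---|---|---|---|---|
| $d=1,\ K=16$ | $\beta^{-48}$ | $\beta^{-26}$ | $\beta^{-20}$ | $\beta^{-18}$ | $\beta^{-18}$ |
| $d=2,\ K=26$ | $\beta^{-20}$ | $\beta^{-16}$ | $\beta^{-14}$ | $\beta^{-14}$ | $\beta^{-14}$ |

For general $\alpha$, the number of costs up to $\kappa$ is $\sum_{0\le i<q}h_1(\lfloor\kappa-(2+\alpha)i\rfloor)$, where $h_1(k)\sim2k^d/d!$ and $h_1(k)=0$ for $k<0$. Therefore, as $K\to\infty$,

$$
\omega_D\sim\omega_{D+\sigma}\sim
\begin{cases}
\Big(\dfrac{(d+2)\,d!\,K}{2q}\Big)^{1/d},&q<\infty\text{ fixed},\\[8pt]
\big((1+\alpha/2)\,(d+2)!\,K\big)^{1/(d+1)},&q=\infty .
\end{cases}
$$

By Lemma 5.1, Proposition 5.2 and a parameter count, the generic orders $r_{\rm loc}$ and $r_{\rm glob}$ lie between the values of $\omega_D$ and $\omega_{D+\sigma}$ for $q=\infty$, $\alpha=0$. At a single strength, the ratio of the true exponent to the likelihood-moment prediction is thus unbounded as $K$ grows. This happens on every open set of signals.

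## 6. Discussion and outlook

**What the likelihood moments measure.** The likelihood moments describe the whole curve $s\mapsto P_{\theta,s}$, while an experiment at one strength sees a single point of it. Under cross-order independence, that point is as useful as the curve, up to constants. Without it, finitely many points suffice to recover the full rate.

**Future research directions.** Corollary 5.4 leaves a gap at borderline values of $K$. Closing it appears to require an exact Alexander–Hirschowitz theorem for polyharmonic polynomials, together with an analysis of real solutions when the numbers of moments and parameters agree. Our constants depend on $K$ and on the design. Tracking them would show at which values of $\beta$ attenuation starts to pay. We have also assumed that the attenuation factors are known exactly, and we have not addressed computation.

## Appendix

**Appendix organization.** Appendix A contains the statistical reductions and the general lower bound. Appendices B and C prove the results of Sections 3 and 4. Appendix D proves identifiability from polyharmonic moments, and Appendix E proves the trade-off theorem.

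## A. Statistical preliminaries

### A.1 Testing and moment matching

The first two lemmas are standard. We state them under Assumption 2.1.

**Lemma A.1 (Two-point bound).** *Let $\theta,\theta'\in\mathcal C$ satisfy $d_{\rm eq}(\theta,\theta')>2\varepsilon$. Suppose $\|L_{\theta,s}-L_{\theta',s}\|_4\le\gamma$ at every strength that a sampling rule may use. Then the rule needs $n\gtrsim\gamma^{-2}\log(1/\delta)$ samples.*

*Proof.* At each such strength, Cauchy–Schwarz gives

$$
D_{\rm KL}(P_{\theta,s}\|P_{\theta',s})\le\chi^2(P_{\theta,s},P_{\theta',s})\le\gamma^2\|1/L_{\theta',s}\|_2\le C\gamma^2 .
$$

Given the past, the choice of $s_i$ has the same law under both parameters. By the chain rule, the divergence between the laws of $(s_i,Y_i)_{i\le n}$ is at most $Cn\gamma^2$.

A successful estimator yields a test with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality [18, Chapter 2] then gives $Cn\gamma^2\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

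**Lemma A.2 (Moment matching).** *Fix $q<\infty$ and a finite set $\mathcal F\subset L^4(P_0)$. Let $s_1,\dots,s_q\le\beta$ and $0<\gamma\le1$. Suppose that*

$$
\max_{\psi\in\mathcal F,\ a\le q}\big|\mathbb E_{\theta,s_a}\psi-\mathbb E_{\theta',s_a}\psi\big|\ge\gamma
$$

*for all $\theta,\theta'\in\mathcal C$ with $d_{\rm eq}(\theta,\theta')>\varepsilon$. Then $O(\gamma^{-2}\log(1/\delta))$ samples, divided equally among these strengths, suffice.*

*Proof.* The second moments are at most $\|L_{\theta,s_a}\|_2\|\psi\|_4^2=O(1)$. With the stated sample size, median-of-means estimators [19] are within $\gamma/3$ of all $q|\mathcal F|$ means with probability at least $1-\delta$. Output a point of $\mathcal C$ whose means are within $\gamma/2$ of the estimates. Its means differ from the true ones by less than $\gamma$, so its error is at most $\varepsilon$. For measurability, choose the output from a countable subset of $\mathcal C$ whose mean vectors are dense among those of $\mathcal C$. ∎

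**Lemma A.3 (Finite mixtures).** *Let $\{p_x\}$ be analytic in the sense of Section 4. Let $(w_i,x_i)_{i\le K}$ range over a compact convex semi-algebraic set. Then the mixtures $\sum_iw_ip_{sx_i}$ satisfy Assumption 2.1 for Euclidean distance. If the set is invariant under relabelling, the distance may be minimized over relabellings.*

*Proof.* We have $\Phi_\ell=\sum_iw_iQ_\ell(x_i)$. The order-$k$ Taylor remainder of $p_x/p_0$ is $O(|x|^{k+1})$ in $L^4(P_0)$, and its derivative is $O(|x|^k)$. Hence the remainder for the mixture has $\theta$-derivative $O(s^{k+1})$. Integrating along a segment, after relabelling if needed, gives (2.1). Jensen's inequality bounds $\|1/L_{\theta,s}\|_2$. ∎

The family $\mathcal N(\mu,(1+v)I_d)$ is analytic. Indeed, for small complex $(\mu,v)$, its likelihood ratio and the reciprocal of that ratio are holomorphic in $(\mu,v)$ and bounded by $Ce^{|y|^2/16}\in L^4(P_0)$. The same argument applies to a natural exponential family at an interior point, with the bound $Ce^{c|y|}$ for small $c$.

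### A.2 Proof of Theorem 2.3

Apply (2.1) with $k=r_{\rm glob}-1$ to the pair in Definition 2.2(2), and with $k=r_{\rm loc}-1$ to the pair in Definition 2.2(3). Uniformly over $s\le\beta$, their likelihood ratios differ in $L^4(P_0)$ by $O(\beta^{r_{\rm glob}})$ and $O(\beta^{r_{\rm loc}}\varepsilon)$, respectively. Lemma A.1 gives the two terms of $R$. ∎

## B. Rate-optimal designs

### B.1 Proof of Proposition 3.2

Let $\mathcal H$ be the span of the ranges of $\Phi_1,\dots,\Phi_k$. Let $\mathcal P$ be the finite-dimensional space of $\mathcal H$-valued polynomials of degree at most $k$ with zero constant term. A nonzero element of $\mathcal P$ has at most $k-1$ positive roots. In case (i), $\max_j\|f(t_j)\|_2$ is therefore a norm on $\mathcal P$, and it is equivalent to $|f|$.

For (ii), we use three facts about semi-algebraic sets [20, §§2.8 and 9.3].

- Semi-algebraic maps do not increase dimension.
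- A nonempty semi-algebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
- The points over which a semi-algebraic map has a nonempty fibre of a given dimension $b$ form a semi-algebraic set. If that set has dimension $a$, its preimage has dimension $a+b$.

Define

$$
A=\Big\{\Big(\theta,\frac{f_{\theta,\theta',\beta}}{|f_{\theta,\theta',\beta}|},\beta\Big):\ \theta,\theta'\in\Theta,\ 0<\beta\le1,\ f_{\theta,\theta',\beta}\ne0\Big\}.
$$

This set is bounded and semi-algebraic, with $\dim A\le2m+1$. No point of $A$ has last coordinate zero. Hence

$$
B=\{(\theta,g):(\theta,g,0)\in\overline A\}
$$

is compact and semi-algebraic, with $\dim B\le2m$. Every $g$ that occurs in $B$ satisfies $|g|=1$, so it has finitely many roots. Thus

$$
Z=\{(\theta,g,t)\in B\times[0,1]^q:\ g(t_1)=\dots=g(t_q)=0\}
$$

has finite fibres over $B$, and $\dim Z\le2m$.

For $t$ outside a semi-algebraic set of dimension less than $q$, the fibre $Z_t$ therefore has dimension at most $2m-q$. Let $E_t$ be its projection to $\Theta$. This set is compact and semi-algebraic, and obeys the same dimension bound.

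Suppose $t$ does not resolve a compact set $\mathcal C$. Then there are $\beta_n\to0$ and $\theta_n,\theta_n'\in\mathcal C$ such that $f_n=f_{\theta_n,\theta_n',\beta_n}$ is nonzero and

$$
\max_j\|f_n(t_j)\|_2/|f_n|\to0 .
$$

A subsequence of $(\theta_n,f_n/|f_n|)$ converges to a point $(\theta,g)\in B$ with $\theta\in\mathcal C$ and $g(t_j)=0$ for all $j$. Hence $\mathcal C$ meets $E_t$. ∎

### B.2 Proof of Theorem 3.3

In case (ii), take the union of the sets from Proposition 3.2 over $k\le r$. In both cases, $t$ then resolves $\mathcal C$ at orders $r_{\rm loc}$ and $r_{\rm glob}$. Let $\Pi$ be the orthogonal projection of $L^2(P_0)$ onto the span of the ranges of $\Phi_1,\dots,\Phi_{r_{\rm glob}}$.

Take $\theta,\theta'\in\mathcal C$ with $d_{\rm eq}>\varepsilon$. Put $k=r_{\rm loc}$ if $d_{\rm eq}\le\eta$, and $k=r_{\rm glob}$ otherwise. Since $d_{\rm eq}$ is bounded, Definition 2.2(1) gives $|f_{\theta,\theta',\beta}|\gtrsim\beta^kd_{\rm eq}$ at order $k$. By Definition 3.1 and (2.1),

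$$
\max_j\big\|\Pi(L_{\theta,t_j\beta}-L_{\theta',t_j\beta})\big\|_2
\ge(c\beta^k-C\beta^{k+1})\,d_{\rm eq}
\gtrsim\min\{\beta^{r_{\rm loc}}\varepsilon,\ \beta^{r_{\rm glob}}\}.
$$

Apply Lemma A.2 to an orthonormal basis of the range of $\Pi$. This gives $n_t^\star\lesssim R$, and Theorem 2.3 completes the proof. ∎

### B.3 Proof of Proposition 3.4

In $\mathbb R^q$, let $A_0=[-1,1]^m\times\{0\}^{q-m}$ and $A_1=\{0\}^{q-m}\times[-1,1]^m$. These cubes together span $\mathbb R^q$, and their intersection has dimension $2m-q$. Put

$$
\Theta=(A_0\times\{0\})\cup(A_1\times\{1\})\subset\mathbb R^{q+1},
\qquad
L_{\theta,s}(y)=1+y\sum_{\ell=1}^{q+1}s^\ell\theta_\ell .
$$

Here $P_0$ is uniform on $\{-1,1\}$ and $d_{\rm eq}$ is Euclidean distance.

Since $\dim E<2m-q$, some $x$ in the relative interior of $A_0\cap A_1$ has $(x,0),(x,1)\notin E$. Let $\mathcal C$ be the union of two small closed balls of $\Theta$ about these points, disjoint from $E$. Since $\Phi_\ell(\theta)=\theta_\ell y$, this class is regular with $r_{\rm loc}=q$ and $r_{\rm glob}=q+1$.

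Given any $s_1,\dots,s_q\in[0,\beta]$, write

$$
s\prod_{j=1}^q(s-s_j)=s^{q+1}+\sum_{\ell=1}^qa_\ell s^\ell .
$$

Then $a=O(\beta)$, so $a=a^1-a^0$ with $a^i\in\operatorname{span}A_i$ and $a^i=O(\beta)$. For small $\beta$, the points $(x+a^0,0)$ and $(x+a^1,1)$ lie in $\mathcal C$. They are at distance at least one and have the same law at every $s_j$. Hence $n_q^\star=\infty$ for $\varepsilon<1/2$. ∎

## C. Observation families

### C.1 Proof of Theorem 4.1

Suppose the sum is direct. For each $k$, finite dimensionality gives $\|\sum_{\ell\le k}g_\ell\|_2\gtrsim\max_\ell\|g_\ell\|_2$ for all $g_\ell\in\mathcal Q_\ell$. So $t=(1)$ resolves $\Theta$ at every order, and the argument of B.2 proves (i).

Otherwise, take a relation $g_1+\dots+g_r=0$ with $g_\ell\in\mathcal Q_\ell$ and $g_r\ne0$. Regard $Q=(Q_1,\dots,Q_r)$ as a polynomial map into the product $W=\mathcal Q_1\times\dots\times\mathcal Q_r$.

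The ranges of the differentials of $Q$ span $W$. Indeed, if a functional $(\lambda_1,\dots,\lambda_r)$ annihilates them all, then $\sum_\ell\lambda_\ell(Q_\ell(x))$ is constant. Each homogeneous term must vanish, so every $\lambda_\ell$ is zero.

Consequently, for some $K$, the map $(x_1,\dots,x_K)\mapsto K^{-1}\sum_iQ(x_i)$ is a submersion at some point. This map is $(\Phi_1,\dots,\Phi_r)$ for the mixture $K^{-1}\sum_ip_{sx_i}$. Restrict it to a small ball $\Theta$ in a suitable affine subspace of dimension $\dim W$, so that it becomes a bi-Lipschitz diffeomorphism onto its image. Use Euclidean distance on $\Theta$.

Every closed ball $\mathcal C\subseteq\Theta$ is regular with both orders equal to $r$. Assumption 2.1 follows from Lemma A.3, and the pairs in Definition 2.2 come from moving in the direction $(0,\dots,0,g_r)\in W$. Theorem 3.3 gives $n_\infty^\star\asymp\beta^{-2r}\varepsilon^{-2}\log(1/\delta)$.

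Now fix any single strength $s\le\beta$. Let $\theta'$ be the centre of $\mathcal C$, and choose $\theta$ so that

$$
\Psi_\ell=C_0\,\varepsilon\,s^{r-\ell}g_\ell,\qquad 1\le\ell\le r.
$$

For a large constant $C_0$ and small $\varepsilon$, this point lies in $\mathcal C$ and satisfies $2\varepsilon<d_{\rm eq}(\theta,\theta')\lesssim\varepsilon$. Also $\sum_{\ell\le r}s^\ell\Psi_\ell=0$. By (2.1) and Lemma A.1, $n_1^\star\gtrsim\beta^{-2r-2}\varepsilon^{-2}\log(1/\delta)$. ∎

### C.2 Proof of Corollary 4.2

Write $u$ for the mean. The natural parameter has nonzero derivative in $u$. Hence the $\ell$th Taylor coefficient of the likelihood ratio is a polynomial in $y$ of degree exactly $\ell$. If the support is infinite, these polynomials are independent in $L^2(P_0)$.

Suppose the support is $\{y_0,\dots,y_N\}$. The coefficients of orders $1,\dots,N$ then form a basis of the centred functions on it. So the sum is direct exactly when all later coefficients vanish, that is, when each probability $p_u(y_i)$ is a polynomial in $u$ of degree at most $N$. Binomial families and their affine images have this property.

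Conversely, this property makes the variance $\mathsf V(u)=\sum_iy_i^2p_u(y_i)-u^2$ a polynomial. Comparing degrees in

$$
\mathsf V(u)\,\partial_up_u(y_i)=(y_i-u)\,p_u(y_i)
$$

gives $\deg\mathsf V=2$. By Morris's classification [21], the only natural exponential families with quadratic variance and finite support are affine images of binomial families. ∎

## D. Identifiability from polyharmonic moments

Put $\kappa=\omega_{D+\sigma}$, $k=\lfloor\kappa\rfloor$ and $N=d+1$. Let $V=\operatorname{span}\mathcal B$ and $h=\dim V\ge D+\sigma$. Then

$$
V=\sum_{0\le i<q}V_{i+1,\lfloor\kappa-\alpha i\rfloor},
\qquad
V_{1,k}\subseteq V\subseteq V_{\infty,k}.
$$

Since $h>d+2$, we have $k\ge2$. Each summand, and hence $V$, is invariant under translations and under the group $G$ of maps

$$
(\mu,v)\mapsto(\lambda O\mu+v\,\xi,\ \lambda'v),\qquad \lambda,\lambda'>0,\quad O\in\mathrm O(d),\quad \xi\in\mathbb R^d .
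$$

For a tuple $\mathbf z=(z_1,\dots,z_a)$, let $V(\mathbf z)$ be the space of $f\in V$ that vanish together with their gradient at every $z_i$. Say that $a$ generic points are *independent* if $\dim V(\mathbf z)=h-(N+1)a$ for generic $\mathbf z$. Here "generic" means on a nonempty Zariski-open set. Independence is a rank condition, so it is the same over $\mathbb R$ and $\mathbb C$.

### D.1 Independence of generic points

**Lemma D.1.** *If $h>(N+1)(a-1)+\binom{N+1}2$, then $a$ generic points are independent.*

*Proof.* For a tuple $\mathbf z$ of $p$ points and a further point $x$, consider the space of affine functions

$$
T(\mathbf z;x)=\{u\mapsto f(x)+\nabla f(x)\cdot u:\ f\in V(\mathbf z)\}.
$$

Its generic dimension $c_p$ is the drop in $\dim V(\mathbf z)$ when a $(p+1)$st generic point is added. We have $N+1=c_0\ge c_1\ge\cdots$. Also $\sum_pc_p=h$, since $c_p>0$ as long as the generic $V(\mathbf z)$ is nonzero.

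We claim that $c_p=c_{p+1}$ forces $c_p\in\{0,N+1\}$. We may assume $p\ge1$. For generic points, the three spaces

$$
T(z_1,\dots,z_p;x)\supseteq T(z_1,\dots,z_{p+1};x)\subseteq T(z_2,\dots,z_{p+1};x)
$$

have the same dimension, so they coincide. Replacing the points one at a time shows that $T(\mathbf z;x)$ does not depend on generic $\mathbf z$. This is the exchange step of [14].

Translation invariance gives $T(\mathbf z;x)=T(\mathbf z-x;0)$. Hence $T(\mathbf z;x)$ equals one fixed space $T$ for generic $(\mathbf z,x)$. For $\gamma\in G$ we have $T(\gamma^{-1}\mathbf z;0)=T(\mathbf z;0)\circ\gamma$, so $T$ is $G$-invariant.

Suppose $T\ne0$, and fix a generic $\mathbf z$. Then $V(\mathbf z)$ contains a polynomial that depends on $\mu$. To see this, take a nonzero $f\in V(\mathbf z)$. If $f$ depends only on $v$, it is divisible by $\prod_i(v-v_i)^2$, because the $v_i$ are distinct. In that case consider

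$$
\frac{f(v)}{v-v_1}\,\big(\mu^{(1)}-\mu_1^{(1)}\big),
$$

where the superscript denotes the first coordinate. This polynomial lies in $V_{1,k}\subseteq V$, vanishes with its gradient at every $z_i$, and depends on $\mu$.

Evaluating at a generic $x$, we find an element of $T$ with nonzero constant term and nonzero $\mu$-part. The scalings in $G$ separate its constant part, its $\mu$-part and its $v$-part. The orthogonal maps then produce all linear forms in $\mu$, and the shears produce $v$. Thus $\dim T=N+1$, proving the claim.

If $a$ generic points are dependent, then $c_{a-1}\le N$. By the claim, the sequence decreases strictly from that index until it reaches zero. Therefore

$$
h\le(N+1)(a-1)+N+(N-1)+\dots+1,
$$

contrary to the hypothesis. ∎

### D.2 Uniqueness

Let $X\subset\mathbb P(V_{\mathbb C}^*)$ be the Zariski closure of the point evaluations. Since $V$ contains all affine functions, $X$ is an irreducible nondegenerate variety containing $\mathbb C^N$ as an affine chart.

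Call $V$ *$K$-identifiable* if a generic linear combination of $K$ evaluations has only one such representation, up to order. When $h>(N+1)K$, the trisecant lemma shows that this is equivalent to uniqueness of the secant plane through a generic point of the secant variety. We use two known criteria, translated through Terracini's lemma.

- **Criterion I** [15, Theorem 1.5]. If $K+1$ generic points are independent and the Gauss map of $X$ is generically finite, then $V$ is $K$-identifiable.
- **Criterion II** ([16, Proposition 14] and [17, Proposition 3.9]; see [15, Remark 2.3 and Lemma 3.1]). Suppose $h>(N+1)K$ and $V$ is not $K$-identifiable. Then, for $K$ generic points, every element of $V_{\mathbb C}(\mathbf z)$ vanishes with its gradient on a positive-dimensional variety through each $z_i$.

**Lemma D.2.** *The space $V$ is $K$-identifiable, and $K$ generic points are independent.*

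*Proof.* First let $\sigma=\binom{d+2}2+1$. By Lemma D.1, $K+1$ generic points are independent, and hence so are $K$.

The space $V_{1,2}\subseteq V$ contains a nondegenerate quadratic form $B$. Take $B=\mu v$ if $d=1$, and $B=v^2+|\mu|^2-d\,(\mu^{(1)})^2$ if $d\ge2$. The translate $B(\cdot-z)\in V_{\mathbb C}$ is singular only at $z$. Distinct points of $\mathbb C^N$ thus have distinct tangent spaces on $X$, and Criterion I applies.

Now let $d=1$, $\alpha=0$ and $K\ge15$. Then $h>3K$, so Lemma D.1 gives independence. Here $V$ consists of the polynomials with $\deg f\le k$ and $\deg_\mu f\le2q-1$. Since $h>45$, we have $k\ge9$. Put $j=\lfloor k/2\rfloor$ and

$$
U=\{g\in\mathbb C[\mu,v]:\ \deg g\le j,\ \deg_\mu g\le q-1\}.
$$

Counting monomials gives

$$
h-3\dim U=
\begin{cases}
\frac12(j+1)(j-4),&k<2q,\ k\text{ even},\\[2pt]
\frac12j(j+1),&k<2q,\ k\text{ odd},\\[2pt]
\frac q2(4k-6j-q-3),&k\ge2q .
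\end{cases}
$$

Each value is positive. In the first case $j\ge5$, and in the last $4k-6j-q-3\ge k/2-3>0$.

Let $K_0=\max\{K,\dim U\}$. Since $3K_0<h$, some nonzero $f\in V_{\mathbb C}$ is singular at $K_0$ generic points. Suppose $V$ is not $K$-identifiable. Applying Criterion II to each $K$-subset of these points shows that $f$ is singular along a curve through all of them. If $g$ is a reduced equation of that curve, then $g^2$ divides $f$, so $g\in U$. But no nonzero element of $U$ vanishes at $\dim U$ generic points. This contradiction proves the lemma. ∎

### D.3 Proof of Proposition 5.2

Let $M(\theta)=(\nu_\theta(b))_{b\in\mathcal B}$. Its differential sends $(\dot w,\dot z)$ to the functional

$$
f\mapsto\sum_i\big(\dot w_if(z_i)+w_i\nabla f(z_i)\cdot\dot z_i\big)
$$

on $V$. Real parameters are Zariski dense among complex ones. So Lemma D.2 provides a proper algebraic set $E$ outside which this differential is injective and $M(\theta)$ determines $\theta$ up to relabelling.

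Suppose the asserted inequality fails on a compact $\mathcal C\subseteq\Theta\setminus E$. Then there are $\theta_n,\theta_n'\in\mathcal C$ with

$$
|M(\theta_n)-M(\theta_n')|/d_{\rm eq}(\theta_n,\theta_n')\to0 .
$$

Pass to convergent subsequences. The two limits have the same image under $M$, so after relabelling $\theta_n'$ both sequences converge to one point $\theta\in\mathcal C$. The map $M$ is an immersion there. Hence, for large $n$,

$$
|M(\theta_n)-M(\theta_n')|\ge c\,|\theta_n-\theta_n'|\ge c\,d_{\rm eq}(\theta_n,\theta_n'),
$$

a contradiction. ∎

## E. Proof of Theorem 5.3

Write (5.2) as $\mathbb E_{\theta,s}\psi_{S,j}=s^{l+j}g^\theta_{S,j}(s)$, where $g^\theta_{S,j}$ is a polynomial of degree at most $j$. Fix distinct strengths $s_1,s_2,\ldots\in I_\beta$. For an admissible $b=b_{S,j,i}$, define the normalized divided difference

$$
F_b(\theta)=c_{l,j,i}^{-1}\;g^\theta_{S,j}[s_1,\dots,s_{i+1}].
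$$

The $i$th divided difference of $s^p$ is zero for $p<i$, one for $p=i$, and $O(\beta)$ for $p>i$. Every polynomial moment of $\nu_\theta$ is Lipschitz with respect to $d_{\rm eq}$. Therefore

$$
F_b(\theta)-F_b(\theta')=\nu_\theta(b)-\nu_{\theta'}(b)+O\big(\beta\,d_{\rm eq}(\theta,\theta')\big).
\tag{E.1}
$$

### E.1 The upper bound

Let $\kappa=\omega_{D+\sigma}$, and let $\mathcal B$ be as in Proposition 5.2. That proposition and (E.1) give, for small $\beta$,

$$
\max_{b\in\mathcal B}|F_b(\theta)-F_b(\theta')|\gtrsim d_{\rm eq}(\theta,\theta'),\qquad\theta,\theta'\in\mathcal C .
$$

The prescribed strengths have size $\asymp\beta$ and gaps $\asymp\beta^{1+\alpha}$. The formula for a divided difference therefore gives

$$
|F_b(\theta)-F_b(\theta')|\lesssim\beta^{-(l+j)-(1+\alpha)i}\max_a\big|\mathbb E_{\theta,s_a}\psi_{S,j}-\mathbb E_{\theta',s_a}\psi_{S,j}\big| .
$$

For $b\in\mathcal B$, the prefactor is at most $\beta^{-\kappa}$. Lemma A.2 applies to the finitely many $\psi_{S,j}$ involved, with $\gamma\asymp\beta^\kappa\varepsilon$. This proves (ii).

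### E.2 The lower bound

Now let $\kappa=\omega_D$. For finite $q$, let $s_1,\dots,s_q$ be the strengths of the rule, adding distinct points of $I_\beta$ if it has fewer than $q$. For $q=\infty$, choose any sequence of distinct points of $I_\beta$. No constant below depends on these points.

Let $\mathcal B^-$ be the set of admissible elements of cost strictly less than $\kappa$. It has at most $D-1=m$ elements. One of them is the constant polynomial, for which $F_b\equiv1$. Thus $(F_b)_{b\in\mathcal B^-}$ has at most $m-1$ nonconstant coordinates.

Fix a point $\theta_0$ with distinct atoms that is interior to $\mathcal C$ within the affine hull of $\Theta$. Apply the Borsuk–Ulam theorem on the $(m-1)$-sphere of radius $2\varepsilon$ about $\theta_0$. It gives antipodal points $\theta,\theta'$ with

$$
F_b(\theta)=F_b(\theta')\qquad\text{for all }b\in\mathcal B^- .
$$

For small $\varepsilon$, both points lie in $\mathcal C$ and $d_{\rm eq}(\theta,\theta')=4\varepsilon$.

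We claim that, for each fixed $(S,j)$ and every strength $s$ the rule may use,

$$
\big|\mathbb E_{\theta,s}\psi_{S,j}-\mathbb E_{\theta',s}\psi_{S,j}\big|\lesssim\beta^\kappa\varepsilon .
\tag{E.2}
$$

Costs increase with $i$. So there is $i_0\ge0$ such that $b_{S,j,i}\in\mathcal B^-$ exactly when $i<i_0$. The polynomial $H=g^\theta_{S,j}-g^{\theta'}_{S,j}$ has coefficients $O(\varepsilon)$. By Newton's interpolation formula, it vanishes at $s_1,\dots,s_{i_0}$. There are three cases.

- If $i_0=j+1$, then $H=0$.
- If $i_0=q$, then $H$ vanishes at every strength of the rule.
- Otherwise $b_{S,j,i_0}$ is admissible and lies outside $\mathcal B^-$, so $l+j+(1+\alpha)i_0\ge\kappa$. The quotient of $H$ by the monic polynomial $\prod_{a\le i_0}(s-s_a)$ has coefficients $O(\varepsilon)$. Hence $|s^{l+j}H(s)|\lesssim\beta^{l+j+(1+\alpha)i_0}\varepsilon\le\beta^\kappa\varepsilon$ throughout $I_\beta$.

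This proves (E.2).

Finally, fix an integer $k\ge\kappa$ and put $T_s=\sum_{\ell\le k}s^\ell\Psi_\ell$. This is a polynomial in $y$ of degree at most $2k$. By (2.1) and (E.2), its $L^2(P_0)$ inner product with each $\psi_{S,j}$ satisfying $l+2j\le2k$ is $O(\beta^\kappa\varepsilon)$. By Lemma 5.1, these functions form a basis of the polynomials of degree at most $2k$. Equivalence of norms on that space gives $\|T_s\|_4\lesssim\beta^\kappa\varepsilon$.

A second use of (2.1) gives $\|L_{\theta,s}-L_{\theta',s}\|_4\lesssim\beta^\kappa\varepsilon$ at every strength the rule may use. Lemma A.1 now proves (i). ∎
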